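\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Nearly Tight Lower Bound for the Proximal Gradient Method with
Deterministic Adaptive Steps up to $2/L$ Under the Polyak-{\L}ojasiewicz
Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the proximal gradient method for the sum of an $L$-smooth, possibly
nonconvex function and a convex function, under the Polyak-{\L}ojasiewicz (PL)
inequality with constant $\mu$, as $\mu/L\to0$. Kong, Jiang and He proved the rate
$1-(c+o(1))\mu/L$ with $c=\sqrt3/2$ for the step size $\sqrt3/L$. We show that $c$
cannot be raised above $5/4$ by any deterministic rule that chooses step sizes in
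$(0,2/L]$ from first-order information at the iterates. The hard instances are
two-dimensional and share one quadratic smooth part. The constant step size
$(1+\sqrt5)/(2L)$ attains $c=\sqrt5-1$, so such rules gain less than $1.2\%$ over
it. Every constant step size in $[\sqrt3/L,2/L)$ has a strictly smaller worst-case
$c$, which tends to exactly $1$ as the step size tends to $2/L$.
\end{abstract}

\section{Introduction}

This paper concerns the problem
\[
\min_{x\in\mathbb R^n}F(x):=f(x)+h(x),
\]
where $f$ has an $L$-Lipschitz gradient and need not be convex, and $h$ is closed,
proper and convex. Starting from $x_1\in\operatorname{dom}h$, the proximal gradient
method (PGM) computes
\[
x_{k+1}=\operatorname{prox}_{\gamma_kh}\bigl(x_k-\gamma_k\nabla f(x_k)\bigr).
\]
It converges linearly, for suitable step sizes, when $F$ satisfies the PL inequality
with a constant $\mu>0$. If the worst-case rate is $1-(c+o(1))\mu/L$ as
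$\mu/L\to0$, we call $c$ the \emph{exponent}. Iteration counts are inversely
proportional to it.

The PL inequality goes back to Polyak \cite{polyak}. Garrigos et al.\ \cite{grv}
gave an explicit rate for the PGM with convex $f$. Kong, Jiang and He
\cite[Theorem 1]{kjh} used performance estimation to treat nonconvex $f$ and all
$\gamma\in(0,2/L)$. Their bound is best at $\gamma=\sqrt3/L$, where it guarantees
the exponent $\sqrt3/2$. Recently, Cortild and Ketels \cite[Theorem 4.1]{ck} found
the exact rate for $\gamma\le1/L$ and left longer steps open. Their worst case is
\begin{equation}\label{eq:quad}
f(x)=-\tfrac L2x^2,\qquad h(x)=\tfrac{L+\mu}2x^2,
\end{equation}
on which a step multiplies $F$ by $(1+\gamma\mu/(1+L\gamma))^{-2}$. For $h=0$,
strengthened and multi-step performance estimation problems appear in
\cite{rht,hl}.

To our knowledge, \eqref{eq:quad} is also the best available lower bound for
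$1/L<\gamma<2/L$. It leaves two questions. First, its exponent increases all the way
to $4/3$ at $\gamma=2/L$, so the interior optimum found in \cite{kjh} could be an
artifact of the proof. Second, varying the step size could help, as it does for
smooth convex functions \cite{ap}. Ma and Chen \cite{mc} proved a lower bound for
prescribed schedules in that convex setting. Yue et al.\ \cite{yfl} showed that the
order $L/\mu$ is unavoidable under the PL inequality, but their bound is not sharp
in the constant.

Our main contribution is a lower bound for every deterministic rule that selects
steps in $(0,2/L]$ from the data seen at the iterates: its exponent is at most $5/4$
(Theorem~\ref{thm:main}). A constant step attains $\sqrt5-1\approx1.236$. Within
this class of rules, the exponent of \cite{kjh} can therefore be improved by a
factor of $1.42$, but not by a factor of $1.45$. The same construction shows that
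the interior optimum is real, although it does not lie at $\sqrt3/L$.
Table~\ref{tab:summary} collects the results.

\begin{table}[h]
\centering\small
\caption{Bounds on the worst-case exponent $c$. Here $\theta=L\gamma$ and
$\varphi=(1+\sqrt5)/2$.}\label{tab:summary}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Step sizes & This paper & From \cite{kjh,ck} and \eqref{eq:quad}\\
\midrule
Best deterministic rule in $(0,2/L]$ & $\sqrt5-1\le c\le\frac54$ & $1\le c\le\frac43$\\
Constant, $1<\theta\le\varphi$ & $c=\frac{2\theta}{1+\theta}$ &
 $\frac{\theta(2+\theta)}{(1+\theta)^2}\le c\le\frac{2\theta}{1+\theta}$\\
Constant, $\sqrt3\le\theta<2$ & $\frac{2\theta(\theta-1)}{\theta+2}\le c\le1.235$ &
 $\frac{\theta(2-\theta)}{(\theta-1)^2}\le c\le\frac{2\theta}{1+\theta}$\\
Constant, limit $\theta\uparrow2$ & $c=1$ & $0\le c\le\frac43$\\
\bottomrule
\end{tabular}
\end{table}

Sect.~\ref{sec:prelim} fixes the model. Sect.~\ref{sec:lower} constructs the hard
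instances and proves the main theorem. Sect.~\ref{sec:const} treats constant step
sizes, and Sect.~\ref{sec:concl} lists what remains open.

\textbf{Notation.} Norms are Euclidean and $F_*=\min F$. Replacing $(F,\mu,\gamma)$
by $(F/L,\mu/L,L\gamma)$, we take $L=1$ from now on, except in the statement of
Theorem~\ref{thm:main}. For a step size $\gamma$ we write
\[
d=\frac{\gamma}{1+\gamma},\qquad q=\gamma-1 .
\]

\section{Preliminaries}\label{sec:prelim}

\begin{condition}\label{con}
The function $f$ is $L$-smooth, $h$ is closed, proper and convex, $F$ attains its
minimum, and
\[
\|\xi\|^2\ge2\mu(F(x)-F_*)\qquad\text{for all $x$ and all }
\xi\in\partial F(x)=\nabla f(x)+\partial h(x).
\]
\end{condition}

In \cite{kjh} this inequality is required only on the initial sublevel set. Our
examples satisfy it globally, so the lower bounds hold under either convention.

\begin{definition}\label{def:rule}
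A \emph{deterministic rule} chooses $\gamma_k\in(0,2/L]$ as an arbitrary function of
$L$, $\mu$, $F_*$, the entire function $f$, and the triples
$(x_i,h(x_i),\partial h(x_i))$ for $i\le k$.
\end{definition}

This covers prescribed schedules and adaptive choices, such as Polyak or
Barzilai--Borwein steps safeguarded to lie in $(0,2/L]$. It does not cover
randomization or trial evaluations of $h$ or of its proximal map.

Given a rule, let $\rho(\mu)$ be the supremum of $\limsup_k(F(x_k)-F_*)^{1/k}$ over
all instances satisfying Condition~\ref{con} and all starting points. Its lower and
upper exponents are
\[
\underline c=\liminf_{\mu\downarrow0}\frac{1-\rho(\mu)}{\mu},\qquad
\overline c=\limsup_{\mu\downarrow0}\frac{1-\rho(\mu)}{\mu}.
\]
For the constant step $\gamma$ we write $\underline c(\gamma)$ and
$\overline c(\gamma)$. The remaining tools of this section are needed only for the
convergence guarantees in Sect.~\ref{sec:const}.

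\begin{fact}[{\cite[Theorem 3.10]{thg}}]\label{fact:smooth}
If $f$ is $1$-smooth, $f_i=f(x_i)$ and $g_i=\nabla f(x_i)$, then
\[
D_{ij}:=f_i-f_j-\tfrac12\langle g_i+g_j,x_i-x_j\rangle
+\tfrac14\|x_i-x_j\|^2-\tfrac14\|g_i-g_j\|^2\ge0 .
\]
\end{fact}

\begin{fact}[{\cite[Theorem 2.1.5]{nesterov}}]\label{fact:convex}
If $Q$ is convex and $2$-smooth, then
\[
Q(x')\ge Q(x)+\langle\nabla Q(x),x'-x\rangle+\tfrac14\|\nabla Q(x')-\nabla Q(x)\|^2 .
\]
\end{fact}

The next estimate comes from the proximal point analysis of Chen et al.\
\cite[Appendix B.2]{ccsw}, which is also the basis of \cite[Theorem 4.1]{ck}. We
include the short proof.

\begin{lemma}\label{lem:moreau}
Under Condition~\ref{con}, for $x\in\operatorname{dom}h$ and $0<\lambda<1$,
\[
E(\lambda):=\min_{x'}\Bigl\{F(x')-F_*+\frac{\|x'-x\|^2}{2\lambda}\Bigr\}
\le\frac{F(x)-F_*}{1+\lambda\mu}.
\]
\end{lemma}
\begin{proof}
The minimizer $x'$ exists by strong convexity. Being concave in $1/\lambda$, $E$ is
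locally Lipschitz, and $E'=-\|x'-x\|^2/(2\lambda^2)$ almost everywhere. As
$(x-x')/\lambda\in\partial F(x')$, the PL inequality gives
$E\le-(1/\mu+\lambda)E'$. Hence $(1+\lambda\mu)E$ is nonincreasing. Finally,
$E\le F(x)-F_*$ for all $\lambda$.
\end{proof}

\section{Lower Bound for Deterministic Rules}\label{sec:lower}

\begin{theorem}\label{thm:main}
There is an absolute constant $\kappa_0$ with the following property. Let
$L/\mu\ge\kappa_0$, $f(y,z)=\frac L2(z^2-y^2)$ and $x_1=(1,0)$. For every
deterministic rule in the sense of Definition~\ref{def:rule}, there is a convex
$h:\mathbb R^2\to\mathbb R$ such that Condition~\ref{con} holds and
\[
F(x_k)-F_*\ge\exp\Bigl(-\frac{5\mu}{4L}\,k\Bigr)\bigl(F(x_1)-F_*\bigr)>0
\qquad\text{for all }k\ge1 .
\]
In particular, every such rule has $\overline c\le5/4$.
\end{theorem}

We use a resisting oracle \cite{ny} that builds a valley while the method runs. A
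step longer than $1/L$ throws the iterate across the valley floor, and the oracle
bends the floor to keep this oscillation alive. The gradient across the valley then
supplies part of the norm required by the PL inequality. The gradient along the
valley, which drives progress, can thus be smaller than in \eqref{eq:quad}.

\subsection{A Family of PL Functions}

Let $0<\nu\le1/2$, and let $\zeta:\mathbb R\to\mathbb R$ be $\frac12$-Lipschitz. Its
graph is the valley floor. For $x=(y,z)$ define
\begin{gather*}
S(t)=\max\Bigl\{0,\;1-\nu\int_0^t\bigl(1+\tfrac12\zeta'^2\bigr)\Bigr\},\\
\Psi_x(t)=\frac{S(t)^2}{2\nu}+\frac{(z-\zeta(t))^2}2-\frac{(y-t)^2}2,\qquad
F(x)=\max_t\Psi_x(t).
\end{gather*}
We put $f=(z^2-y^2)/2$ and $h=F-f$. Thus $h$ is specified through its conjugate
along a curve, in the spirit of Toland duality \cite{toland}. For almost every $t$,
\begin{equation}\label{eq:dPsi}
\Psi_x'(t)=-S(t)\bigl(1+\tfrac12\zeta'(t)^2\bigr)+(y-t)-(z-\zeta(t))\zeta'(t).
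\end{equation}

\begin{lemma}\label{lem:family}
The function $h$ is finite and convex, with
\[
\partial h(x)=\operatorname{conv}\{(t,-\zeta(t)):t\in\operatorname{argmax}\Psi_x\}.
\]
Moreover, $F_*=0$ and Condition~\ref{con} holds with $\mu=\nu/(1+3\nu)$.
\end{lemma}
\begin{proof}
The function $S$ is $\frac98\nu$-Lipschitz and vanishes at some $t_*$, so
$S(t)^2/(2\nu)\le\frac{81}{256}(t-t_*)^2$. Since
$\frac{81}{256}+\frac18<\frac12$, we have $\Psi_x(t)\to-\infty$ as $|t|\to\infty$,
locally uniformly in $x$, and also $F(t_*,\zeta(t_*))\le0$. On the other hand,
$F(x)\ge\Psi_x(y)\ge0$. The map $x\mapsto\Psi_x(t)-f(x)$ is affine with gradient
$(t,-\zeta(t))$. This gives convexity and, by Danskin's theorem, the formula for
$\partial h$.

Fix $x$, let $t$ be the \emph{largest} maximizer of $\Psi_x$, and put $w=y-t$ and
$p=z-\zeta(t)$. There are points $t_j\uparrow t$ at which \eqref{eq:dPsi} holds and
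$\Psi_x'(t_j)\ge0$. Along a subsequence, $\zeta'(t_j)\to a\in[-\frac12,\frac12]$,
and so
\[
w-ap\ge S(t)\bigl(1+\tfrac12a^2\bigr)\ge S(t)\sqrt{1+a^2}.
\]
By the choice of $t$, every $\xi\in\partial F(x)$ has the form $(-(w+s),p+\sigma)$
with $|\sigma|\le s/2$. Hence $(w+s)-a(p+\sigma)\ge w-ap$, and the Cauchy--Schwarz
inequality gives $\|\xi\|\ge S(t)$. We also have $w\ge-|p|/2$, so
$|p+\sigma|+\frac12(w+s)\ge\frac34|p|$. This gives $p^2\le\frac{20}9\|\xi\|^2$.
Therefore
\[
F(x)=\frac{S(t)^2}{2\nu}+\frac{p^2-w^2}2\le\frac12\Bigl(\frac1\nu+3\Bigr)\|\xi\|^2 .
\qedhere
\]
\end{proof}

\subsection{Extending the Valley by One Step}

The next definition describes one piece of the floor, in units of the current value
of $S$. The number $P$ is the distance of the iterate from the floor.

\begin{definition}
Let $\nu\le1/20$, $\gamma\in(0,2]$ and $P\in[0,\frac12]$. A \emph{move} for
$(\gamma,P)$ consists of $T>0$, $p_+\in[-\frac12,\frac12]$ and a continuous slope
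$a:[0,T]\to[-\frac12,\frac12]$. With
\[
\omega=\int_0^Ta,\qquad \ell=\int_0^T\bigl(1+\tfrac12a^2\bigr),\qquad
\varrho=1-\nu\ell,\qquad b=\max|a|,
\]
we require $\ell\le1$ and
\begin{align}
&\varrho\bigl(1-\tfrac12p_+^2\bigr)=(1+\gamma)\bigl(1-\tfrac12P^2-T\bigr),\qquad
\varrho p_+=q(P+\omega),\tag{M1}\\
&(a(\tau)+p_+)^2<2(1-b^2-2\nu)(T-\tau)\qquad(0\le\tau<T),\tag{M2}\\
&|P+\omega|\le2\bigl(1-\tfrac12P^2-T\bigr).\tag{M3}
\end{align}
\end{definition}

Moves are concatenated as follows. Choose $|p_1|\le\frac12$, and set $t_1=0$ and
$\zeta(t)=-p_1t$ for $t\le0$. Given $p_k$ and $\zeta$ on $(-\infty,t_k]$, put
$S_k=S(t_k)$ and
\begin{equation}\label{eq:xk}
x_k=(y_k,z_k)=\Bigl(t_k+S_k\bigl(1-\tfrac12p_k^2\bigr),\ \zeta(t_k)+S_kp_k\Bigr).
\end{equation}
Write $p_k=-\sigma_kP_k$ with $P_k\ge0$ and $\sigma_k=\pm1$. Take a move for
$(\gamma_k,P_k)$, denote its length $\ell$ by $\ell_k$, and set
\begin{equation}\label{eq:extend}
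t_{k+1}=t_k+S_kT,\qquad \zeta'(t_k+S_k\tau)=\sigma_ka(\tau),\qquad
p_{k+1}=\sigma_kp_+ .
\end{equation}
Then $S_{k+1}=(1-\nu\ell_k)S_k>0$. The $t_k$ increase to a limit $t_\infty\le1/\nu$,
beyond which we keep $\zeta$ constant.

\begin{lemma}\label{lem:chain}
For every $k$, $t_k$ is the unique maximizer of $\Psi_{x_k}$. The points $x_k$ are
the PGM iterates with steps $\gamma_k$, and
\begin{equation}\label{eq:Fk}
F(x_k)=\tfrac12S_k^2\bigl(\nu^{-1}-1+2p_k^2-\tfrac14p_k^4\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The two equations in (M1) say that
\begin{equation}\label{eq:update}
y_{k+1}=y_k+\gamma_k(y_k-t_{k+1}),\qquad z_{k+1}=z_k-\gamma_k(z_k-\zeta(t_{k+1})).
\end{equation}
Substituting \eqref{eq:xk} into \eqref{eq:dPsi} gives
\[
\Psi_{x_k}'(t)=-\tfrac12S_k(\zeta'+p_k)^2+(t_k-t)-(\zeta(t_k)-\zeta(t))\zeta'
-(S(t)-S_k)\bigl(1+\tfrac12\zeta'^2\bigr).
\]
If $|\zeta'|\le b$ between $t$ and $t_k$, the last two terms together are at most
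$(b^2+2\nu)|t-t_k|$ in absolute value. Hence $\Psi_{x_k}'<0$ almost everywhere on
$(t_k,\infty)$, whatever the later moves are. Likewise, $\Psi_{x_1}'>0$ on
$(-\infty,t_1)$, and (M2) gives $\Psi_{x_{k+1}}'>0$ on $(t_k,t_{k+1})$. Next,
\begin{equation}\label{eq:cross}
\Psi_{x_{k+1}}'-\Psi_{x_k}'=(y_{k+1}-y_k)-(z_{k+1}-z_k)\zeta'\ge0,
\end{equation}
because \eqref{eq:update} and (M3) give $y_{k+1}-y_k\ge\frac12|z_{k+1}-z_k|$. By
induction, $\Psi_{x_k}'>0$ almost everywhere on $(-\infty,t_k)$.

So $t_k$ is the unique maximizer, which yields \eqref{eq:Fk} and
$\partial h(x_k)=\{(t_k,-\zeta(t_k))\}$. Now \eqref{eq:update} reads
$x_k-\gamma_k\nabla f(x_k)\in x_{k+1}+\gamma_k\partial h(x_{k+1})$, which is the PGM
step.
\end{proof}

Short steps are answered by a straight piece.

\begin{lemma}\label{lem:short}
For $\nu\le1/20$, $\gamma\in(0,1]$ and $P\in[0,\frac12]$, there is a move with
\[
\ell+\tfrac{12}{25}(P-|p_+|)\le0.6152+\nu .
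\]
\end{lemma}
\begin{proof}
Put $\chi=1-\gamma$ and $u=1-2P$. We take $a\equiv r$ and $p_+=-r$ with
$r\in[\chi P,\frac12]$, so that $\ell=T(1+r^2/2)$. The first equation in (M1) gives
\[
T=\frac{\gamma-(1+\gamma)P^2/2+r^2/2}{1+\gamma-\nu(1-r^4/4)} .
\]
The numerator is at least $\gamma-(3\gamma-\gamma^2)P^2/2>0$. Since $d\le\frac12$,
\begin{equation}\label{eq:Tshort}
0<(1-\nu)T\le d-\tfrac12P^2+\tfrac12(1-d)r^2
\le\tfrac12-\tfrac12P^2+\tfrac14r^2\le\tfrac9{16}.
\end{equation}
In particular, $\ell<1$.

The second equation in (M1) is $G(r):=\varrho r-\chi(P+rT)=0$. Clearly
$G(\chi P)\le0$. At $r=\frac12$ we have $2G=\Lambda-(\chi+\frac98\nu)T$, where
$\Lambda=\gamma+\chi u\ge\max\{\gamma,u\}$. There \eqref{eq:Tshort} gives
$(1-\nu)T\le\frac78\gamma+\frac14u$, and so
\[
\bigl(\chi+\tfrac98\nu\bigr)T\le\frac{\frac78+\frac{81}{64}\nu}{1-\nu}\,\Lambda\le\Lambda .
\]
Thus $G$ has a zero. Condition (M2) is trivial. Condition (M3) holds because
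$P+rT<0.8<\frac78\varrho$, while its right side is at least $\frac78\varrho$ by
(M1). Finally, \eqref{eq:Tshort} gives
\[
(1-\nu)\ell\le\tfrac12-\tfrac12P^2+\tfrac{17}{32}r^2
\le\tfrac12-\tfrac12P^2+\tfrac{12}{25}r,
\]
and $\frac12+\frac{12}{25}P-\frac12P^2\le0.6152$.
\end{proof}

Long steps are answered by a straight piece followed by a turn.

\begin{lemma}\label{lem:long}
Let $\gamma\in[1,2]$, $0\le P\le B\le\frac12$ and $\eta\in(0,1]$. Define
\[
p_+=qB,\quad T_0=d-\tfrac12P^2+\tfrac12(1-d)p_+^2,\quad m=\frac{B-P}{T_0},\quad
e=\frac{m+p_+}{1-\eta/3},
\]
and $b=\max\{p_+,e-p_+\}$. Suppose that
\begin{equation}\label{eq:valid}
e-p_+<\tfrac12,\qquad e^2<2\eta(1-b^2)T_0 .
\end{equation}
Then for all small $\nu$ there is a move with this $p_+$. As $\nu\to0$, its length
$\ell$ tends to
\[
\ell_0=T_0\bigl(1+\tfrac12m^2+K(m+p_+)^2\bigr),\qquad
K=\frac{\eta(3-2\eta)}{4(3-\eta)^2}.
\]
Both statements are uniform on compact sets of parameters satisfying
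\eqref{eq:valid}.
\end{lemma}
\begin{proof}
Treat $\varrho\in[1-\nu,1]$ as a parameter, and put
\begin{gather*}
T=1-\tfrac12P^2-(1-d)\varrho\bigl(1-\tfrac12p_+^2\bigr),\qquad
\omega=\varrho B-P,\qquad \tilde e=\frac{\omega/T+p_+}{1-\eta/3},\\
a(\tau)=-p_++\tilde e\,\min\Bigl\{1,\sqrt{\frac{T-\tau}{\eta T}}\Bigr\}.
\end{gather*}
On $[0,T]$ the minimum has mean $1-\eta/3$ and variance $\eta/6-\eta^2/9$. Hence
$\int a=\omega$ and (M1) holds. At $\varrho=1$ we get $T=T_0\ge\frac38$,
$\tilde e=e$ and $\ell=\ell_0$.

All these quantities are continuous in $\varrho$. For small $\nu$,
\eqref{eq:valid} therefore implies $|a|\le\frac12$ and (M2), and
$\ell\le\frac98T<1$ because $T_0\le\frac{17}{24}$. Condition (M3) holds since
$\varrho B\le\frac7{12}\varrho\le2(1-d)\varrho(1-\frac12p_+^2)$. By the intermediate
value theorem, some $\varrho\in[1-\nu,1]$ satisfies $\varrho=1-\nu\ell$.
\end{proof}

\subsection{Proof of the Lower Bound}

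One choice of $B$ and $\eta$ works against every long step.

\begin{lemma}\label{lem:strategy}
Let $\gamma\in[1,2]$, $P\in[0,\frac12]$, $B=(1+3P)/5$ and $\eta=2/5$. Then
\eqref{eq:valid} holds and
\[
\ell_0+\tfrac{12}{25}(P-p_+)\le0.6247 .
\]
\end{lemma}
\begin{proof}
Put $u=1-2P$ and $\omega_0=B-P=u/5$, so that $B=0.5-0.3u$. Note that
$T_0\ge d-\frac12P^2\ge d(1-P^2)$.

1. We first check \eqref{eq:valid}. We have $u/(1-P^2)\le\min\{1,u+0.042\}$; the
second bound is equivalent to $1.042P^2-2P^3\le0.042$, and the left side is at most
$1.042^3/27$. Since $1/d\le2-q/2$, it follows that $m\le0.4$ and
\[
m+p_+\le(u+0.042)(0.4-0.1q)+q(0.5-0.3u).
\]
The right side is bilinear in $(u,q)$. At the corners $(0,0),(1,0),(0,1),(1,1)$ it
equals
\[
0.0168,\quad0.4168,\quad0.5126,\quad0.5126 .
\]
Next, $p_+\ge qP$ and $P^2\le(1-u)/4$ give
\[
T_0\ge ud+(1-u)\Bigl(\frac58+\frac q8-\frac1{2(2+q)}\Bigr).
\]
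This is affine in $u$ and concave in $q$, so it dominates the bilinear interpolant
of its corner values $\frac38,\frac12,\frac7{12},\frac23$. At each corner, the
square of the first value is less than $\frac{169}{375}$ times the second. By
convexity of the square, $(m+p_+)^2<\frac{169}{375}T_0$ everywhere. This says
$e^2<2\eta\cdot\frac34T_0$. Also $e-p_+=m+\frac2{13}(m+p_+)<\frac12$, so
$b\le\frac12$ and \eqref{eq:valid} follows.

2. Now $K=\frac{11}{338}<\frac1{30}$ and
\[
\ell_0=T_0+\bigl(\tfrac12+K\bigr)\frac{\omega_0^2}{T_0}+2K\omega_0p_++KT_0p_+^2 .
\]
We have $T_0\le\frac23-\frac12P^2+\frac16B^2\le\frac{27}{40}$. Moreover,
$\omega_0P\le\frac1{40}$ and $T_0\ge\frac34d$ give
\[
\frac{\omega_0^2}{T_0}-\frac{\omega_0^2}d\le\frac{\omega_0^2P^2}{2dT_0}
\le\frac1{2400d^2}.
\]
Hence $\ell_0+\frac{12}{25}(P-p_+)\le C(P,q)$, where
\[
C=d+\frac1{4500d^2}-\frac{P^2}2+\Bigl(\frac{1-d}2+\frac9{400}\Bigr)q^2B^2
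+\frac{8\omega_0^2}{15d}+\frac{q\omega_0B}{15}+\frac{12}{25}(P-qB).
\]
For fixed $q$ this is a concave quadratic $c_0+c_1P-c_2P^2$.
Table~\ref{tab:cert} bounds its maximum at six values of $q$.

\begin{table}[h]
\centering\small
\caption{Coefficients of $C(\cdot,q)$ to five decimals. The last column is rounded
up.}\label{tab:cert}
\begin{tabular}{ccccc}
\toprule
$q$&$c_0$&$c_1$&$c_2$&$c_0+c_1^2/(4c_2)$\\
\midrule
0&0.54356&0.30933&0.32933&0.6162\\
0.2&0.56705&0.26889&0.34316&0.6198\\
0.4&0.58470&0.22844&0.34682&0.6224\\
0.6&0.59773&0.18869&0.34309&0.6237\\
0.8&0.60706&0.14988&0.33373&0.6239\\
1&0.61340&0.11207&0.31990&0.6233\\
\bottomrule
\end{tabular}
\end{table}

For fixed $P$, the function $C-d$ is convex in $q$, because $1/d=1+1/(1+q)$, $1/d^2$
and $(1-d)q^2=q^2/(2+q)$ are convex. Since $d''=-2/(2+q)^3$, on an interval
$[q_0,q_0+0.2]$ the function $C$ exceeds its larger endpoint value by at most
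$0.01/(2+q_0)^3$. Thus $C\le0.6224+0.00125$ for $q\le0.4$, and
$C\le0.6239+0.00073$ for $q\ge0.4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\nu=\mu/(1-3\mu)$ and $p_1=0$, so that $x_1=(1,0)$. Announce $F_*=0$. At stage
$k$, report $x_k$, the value $\Psi_{x_k}(t_k)-f(x_k)$ and the set
$\{(t_k,-\zeta(t_k))\}$. These depend only on the part of $\zeta$ already built. The
rule returns $\gamma_k$. We extend $\zeta$ by Lemma~\ref{lem:short} if
$\gamma_k\le1$, and by Lemmas~\ref{lem:long} and~\ref{lem:strategy} otherwise.

By Lemmas~\ref{lem:family} and~\ref{lem:chain}, the resulting instance satisfies
Condition~\ref{con}, and the reports are its true data. If $\nu$ is below an
absolute constant, then
\[
\ell_k\le0.6248+\tfrac{12}{25}(P_{k+1}-P_k)\qquad\text{for all }k .
\]
Summing gives $\sum_{i<k}\ell_i\le0.6248(k-1)+0.24\le0.6248k$. By \eqref{eq:Fk},
$F(x_1)>0$ and
\[
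\frac{F(x_k)}{F(x_1)}\ge S_k^2=\prod_{i<k}(1-\nu\ell_i)^2
\ge\exp\Bigl(-\frac{2\nu}{1-\nu}\sum_{i<k}\ell_i\Bigr)
\ge\exp\Bigl(-\frac{1.2496\,\mu}{1-4\mu}\,k\Bigr).
\]
For small $\mu$, this is at least $e^{-5\mu k/4}$.
\end{proof}

\section{Constant Step Sizes}\label{sec:const}

The two convergence proofs below use a common normalization. Let $F_*=0$, and let
$s\in\partial h(x_2)$ be the subgradient produced by the first step. Moving the
affine function $h(x_2)+\langle s,\cdot-x_2\rangle$ from $h$ to $f$ changes neither
$F$ nor the iterates. In the notation of Fact~\ref{fact:smooth}, we may therefore
assume
\begin{equation}\label{eq:normal}
h\ge0=h(x_2),\qquad x_2=x_1-\gamma g_1,\qquad g_2\in\partial F(x_2).
\end{equation}

\subsection{Steps up to the Golden Ratio}

We first show that Theorem~\ref{thm:main} is nearly attained. For $\gamma\le1$, the
following rate is that of \cite{ck}.

\begin{proposition}\label{prop:golden}
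Under Condition~\ref{con}, if $0<\gamma\le\varphi=(1+\sqrt5)/2$, then
\[
F(x_2)-F_*\le(1+d\mu)^{-2}(F(x_1)-F_*).
\]
Consequently $\underline c(\gamma)=\overline c(\gamma)=2d$, which equals $\sqrt5-1$
at $\gamma=\varphi$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:normal}. Let $x_0$ minimize $f+\|\cdot-x_1\|^2/(2d)$, so that
$x_0=x_1-dg_0$. Put $\beta=1+2\gamma$, $v_2=g_2-(1+\gamma)g_1$ and
$v_0=(1-d)g_0-g_1$. Expanding the squares verifies
\begin{align*}
f_2+\tfrac d2\|g_2\|^2&=f_1-\tfrac\gamma2\|g_1\|^2-D_{12}
 +\tfrac{\gamma-1}{4(1+\gamma)}\|v_2\|^2,\\
f_0+\tfrac d2\|g_0\|^2&=f_1-\tfrac\gamma2\|g_1\|^2+D_{01}+\tfrac\beta4\|v_0\|^2,\\
\|x_0-x_2\|^2-\|g_0-g_2\|^2&=\langle v_2-\beta v_0,\,v_0-v_2\rangle .
\end{align*}
The last expression is nonnegative by smoothness. By the Cauchy--Schwarz inequality,
$(\|v_2\|-\beta\|v_0\|)(\|v_0\|-\|v_2\|)\ge0$, and so $\|v_2\|\le\beta\|v_0\|$. For
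$\gamma\le\varphi$ we have $(\gamma-1)\beta\le1+\gamma$, so the first line is at
most the second. The PL inequality at $x_2$, the bound $f\le F$ and
Lemma~\ref{lem:moreau} now give
\[
(1+d\mu)F(x_2)\le f_2+\tfrac d2\|g_2\|^2\le f_0+\tfrac d2\|g_0\|^2
\le\frac{F(x_1)}{1+d\mu}.
\]
Example \eqref{eq:quad} attains this rate at every step.
\end{proof}

\subsection{Steps from $\sqrt3/L$ Onward}

Against a constant step, the oracle can repeat a single move.

\begin{theorem}\label{thm:sqrt3}
If $\sqrt3\le\gamma<2$, then $\overline c(\gamma)\le1.235<\sqrt5-1$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:long} with $P=q/2$, $B=1/2$ and $\eta=3/5$. Then $p_+=P$,
$K=\frac3{64}$ and $T_0=d(1-q^2/8)$. For $q\in[\sqrt3-1,1]$ we have
$\frac7{12}\le T_0\le0.592$. The lower bound follows from log-concavity and the
endpoint values. The upper bound is equivalent to $q^3+q^2-3.264q+1.472\ge0$, which
follows by replacing $q^3+q^2$ with its tangent at $0.76$. Therefore
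\[
m\le\tfrac67(1-q)\le0.2297,\qquad m+p_+\le\tfrac67-\tfrac5{14}q\le0.5957,
\]
and $e-p_+=m+\frac14(m+p_+)<0.4$.

For \eqref{eq:valid} it remains to check $(m+p_+)^2<0.448(1-b^2)$. If $q\le0.8$,
this follows from $b\le0.4$. If $q\ge0.8$, it follows from $b\le\frac12$ and
$m+p_+\le\frac47$.

Start from $p_1=-P$ and repeat this move. By \eqref{eq:Fk},
$F(x_k)=(1-\nu\ell)^{2(k-1)}F(x_1)$. Hence
\[
\overline c(\gamma)\le2\ell_0
\le1.184\Bigl(1+\tfrac12\,0.2297^2+\tfrac3{64}\,0.5957^2\Bigr)<1.235 .\qedhere
\]
\end{proof}

\subsection{Steps Near $2/L$}

\begin{theorem}\label{thm:edge}
For $1<\gamma<2$ we have $\underline c(\gamma)\ge2\gamma(\gamma-1)/(\gamma+2)$.
Moreover,
\[
\lim_{\gamma\uparrow2}\underline c(\gamma)=\lim_{\gamma\uparrow2}\overline c(\gamma)=1 .
\]
\end{theorem}
\begin{proof}
1. \emph{The guarantee.} As in \cite[Theorem 3.1]{ck}, we apply a consequence of the
PL inequality at a point between the two iterates. Assume \eqref{eq:normal}, and
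translate so that $x_1=g_1$ and $x_2=-qg_1$. The function
\[
Q(x)=f_1-\tfrac12\|g_1\|^2+\tfrac12\|x\|^2-f(x)
\]
is convex and $2$-smooth, with $Q(x_1)=0$ and $\nabla Q(x_1)=0$.

Fix $x$, and let $u=\nabla Q(0)$ and $v=\nabla Q(x)$. Take Fact~\ref{fact:convex}
for the pair $(x',x)=(x_2,x)$ and add $q$ times the same inequality for $(x_1,x)$:
\[
Q(x_2)\ge\gamma\bigl(Q(x)-\langle v,x\rangle\bigr)+\tfrac q4\|v\|^2
+\tfrac14\|\nabla Q(x_2)-v\|^2 .
\]
Averaging this with its version at $x=0$ gives
\[
Q(x_2)\ge\tfrac\gamma2\bigl(Q(x)+Q(0)-\langle v,x\rangle\bigr)
+\tfrac q8\bigl(\|u\|^2+\|v\|^2\bigr)+\tfrac1{16}\|u-v\|^2 .
\]
Let $\Delta=Q(x)-Q(0)$, so that $Q(x)+Q(0)=2\Delta+2Q(0)-\Delta$.
Fact~\ref{fact:convex} gives $Q(0)\ge\frac14\|u\|^2$ and
$\Delta\le\langle v,x\rangle-\frac14\|u-v\|^2$. Using $\gamma\ge2q$ and $1\ge q$, we
obtain
\begin{align*}
Q(x_2)&\ge\gamma\Delta-\gamma\langle v,x\rangle
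+q\bigl(\tfrac58\|u\|^2+\tfrac5{16}\|u-v\|^2+\tfrac18\|v\|^2\bigr)\\
&\ge\gamma\Delta-\gamma\langle v,x\rangle+\tfrac q3\|v\|^2
\ \ge\ \gamma\Delta-\tfrac{3\gamma^2}{4q}\|x\|^2 .
\end{align*}
With $\lambda=2q/(\gamma+2)$, this says that
$f(x)+\|x\|^2/(2\lambda)\ge f(0)-Q(x_2)/\gamma$ for all $x$.

Since $0=(qx_1+x_2)/\gamma$, convexity gives $h(0)\le h(x_1)/\gamma$ and
$Q(0)\le Q(x_2)$. Lemma~\ref{lem:moreau} at the point $0$ therefore yields
\[
h(x_1)+Q(x_2)\ge\varepsilon F(0),\qquad
\varepsilon=\frac{\gamma\lambda\mu}{1+\lambda\mu}.
\]
By the definition of $Q$,
\begin{gather*}
F(x_1)-F(x_2)=h(x_1)+Q(x_2)+\tfrac12(1-q^2)\|g_1\|^2,\\
F(0)\ge f(0)\ge F(x_2)-\tfrac12\|g_1\|^2 .
\end{gather*}
Once $\mu$ is so small that $\varepsilon\le1-q^2$, we conclude that
$F(x_1)\ge(1+\varepsilon)F(x_2)$. Hence $\underline c(\gamma)\ge\gamma\lambda$, which
tends to $1$ as $\gamma\uparrow2$.

2. \emph{The example.} We now use an oscillation of large amplitude. Fix
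$w_0\in(\frac34,1)$, and put
\[
R=(2-\gamma)^{-1/3},\qquad \beta=(1-w_0)/R,\qquad w=1+\tfrac12\beta^2-R\beta .
\]
Below, $o(1)$ refers to $\gamma\uparrow2$, uniformly for $0<\nu\le2-\gamma$. For
$\varrho\in[1-\nu,1]$ define
\[
T=w\bigl(1-(1-d)\varrho\bigr),\quad \omega=R\Bigl(\frac\varrho q-1\Bigr),\quad
a(\tau)=\beta\Bigl(1-\frac{2\tau}T\Bigr)+\frac{6\omega\tau(T-\tau)}{T^3}.
\]
Then $\int_0^Ta=\omega=O(R^{-2})$. Both $T$ and $\ell=\int_0^T(1+\frac12a^2)$ equal
$\frac23w_0+o(1)$, and
\[
R\max|a|=1-w_0+o(1),\qquad R\max|a'|=\frac{3(1-w_0)}{w_0}+o(1).
\]
By the intermediate value theorem, choose $\varrho$ with $\varrho=1-\nu\ell$.

Let $t_1=0$ and $\zeta(t)=\beta t$ for $t\le0$. Define $t_k$ and $\zeta$ by
\eqref{eq:extend} with $\sigma_k=(-1)^{k-1}$, keep $\zeta$ constant beyond
$t_\infty$, and set
\[
x_k=\bigl(t_k+S_kw,\ \zeta(t_k)-\sigma_kS_kR\bigr),\qquad S_k=\varrho^{k-1}.
\]
The choice of $T$ and $\omega$ gives \eqref{eq:update}. The slope $\zeta'$ is
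continuous on $(-\infty,t_\infty)$ with $\zeta'(t_k)=\sigma_k\beta$, so
$\Psi_{x_k}'(t_k)=0$ by \eqref{eq:dPsi}. On the two intervals adjacent to $t_k$,
\[
\Psi_{x_k}''=-1-(z_k-\zeta)\zeta''+\zeta'^2-S\zeta'\zeta''
+\nu\bigl(1+\tfrac12\zeta'^2\bigr)^2\le-1+\frac{3(1-w_0)}{w_0}+o(1)<0 .
\]
Inequality \eqref{eq:cross} also holds, because $w_0/3>1-w_0$ and
\[
y_{k+1}-y_k=\gamma S_k\bigl(\tfrac13w_0+o(1)\bigr),\qquad
|z_{k+1}-z_k|\sup|\zeta'|=\gamma S_k\bigl(1-w_0+o(1)\bigr).
\]
It follows that $\Psi_{x_k}'\ge\Psi_{x_j}'\ge0$ on the interval ending at $t_j$ for
$j\le k$, and $\Psi_{x_k}'\le\Psi_{x_j}'\le0$ on the interval starting at $t_j$ for
$j\ge k$. Beyond $t_\infty$ we have $\Psi_{x_k}'=y_k-t<0$, since
$y_k\uparrow t_\infty$.

Thus $t_k$ maximizes $\Psi_{x_k}$. As in Lemma~\ref{lem:chain}, the $x_k$ are the
PGM iterates, and $F(x_k)=\varrho^{2(k-1)}F(x_1)>0$. Hence
$\overline c(\gamma)\le\frac43w_0+o(1)$. Letting $w_0\downarrow\frac34$ completes
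the proof.
\end{proof}

\textbf{Comparison.} By Proposition~\ref{prop:golden} and Theorem~\ref{thm:sqrt3},
every constant step in $(0,2/L)$ outside $[\varphi/L,\sqrt3/L)$ has a strictly
smaller exponent than $\varphi/L$. In particular, the step $\sqrt3/L$ that optimizes
the bound of \cite{kjh} is not optimal for the method. These lower bounds hold along
entire trajectories, so a multi-step analysis cannot remove them. Near $2/L$, the
bound of \cite{kjh} guarantees an exponent tending to $0$, and \eqref{eq:quad}
suggests $4/3$. The true limit is $1$, the same exponent as at the step $1/L$.

\section{Conclusion}\label{sec:concl}

For nonconvex composite PL problems with $\mu/L\to0$, the best exponent of the PGM
over deterministic rules with steps in $(0,2/L]$ lies between $\sqrt5-1$ and $5/4$.
The lower value is attained by a constant step.

We have not closed the remaining gap, determined the exponent of each constant step
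in $(\varphi/L,2/L)$, or made $\kappa_0$ explicit. The oracle must know each step
size before it places the next turn, and it needs the oscillation to stay bounded.
Theorem~\ref{thm:main} therefore leaves open whether random steps, line searches or
steps longer than $2/L$ can exceed $5/4$.

\end{document}
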